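# A Short Proof and a Correction of the Bias Formula for Local Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main result of Avlogiaris, Micheas and Zografos (2019) gives the bias correction of the local divergence information criterion, and is stated for any consistent and asymptotically normal estimator. In that generality it is false. We give a short proof of a corrected version, assuming a correctly specified model, a dominated Hessian and, where expectations are taken, uniform integrability and tail conditions. The proof linearizes the difference between the discrepancy and its sample version, and needs only the first-order behavior of the estimator. It confirms the published penalty for the maximum likelihood estimator and gives a necessary and sufficient condition for its validity in general. For the minimum BHHJ divergence estimator we give the correct penalty, and a normal location model in which the published one is wrong for every $a>0$.

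*AMS* (2000) *subject classification.* Primary 62B10; Secondary 62F12.

*Keywords and phrases.* Model selection, Local divergence information criterion, Local expected overall discrepancy, BHHJ power divergence, Influence function, Bias correction

## 1 Introduction

A fitted model tends to look better on the data used to fit it than on new data. Information criteria compensate by adding an estimate of this bias. The construction goes back to Akaike (1973) and Takeuchi (1976). Mattheou et al. (2009) carried it out for the power divergence of Basu, Harris, Hjort and Jones (BHHJ; Basu et al., 1998). Avlogiaris et al. (2019) inserted a kernel into that divergence, so that models can be compared on a chosen part of the sample space.

Let $X_1,\dots,X_n$ be a random sample from a density $g$ with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$. Let $\{f_\theta:\theta\in\Theta\subseteq R^k\}$ be a family of densities, and fix a kernel density $h_\omega$ and an index $a>0$. Write $Pv=\int vg\,d\mu$ and $P_nv=n^{-1}\sum_i v(X_i)$. The local discrepancy and its sample version, assumed finite on $\Theta$, are

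$$
\begin{aligned}
W(\theta)&=\int h_\omega f_\theta^{1+a}\,d\mu-(1+a^{-1})\,P(h_\omega f_\theta^a),\\
Q(\theta)&=\int h_\omega f_\theta^{1+a}\,d\mu-(1+a^{-1})\,P_n(h_\omega f_\theta^a).
\end{aligned}\tag{1.1}
$$

Suppose that $g=f_{\theta_0}$ and that $T_n=\sqrt n(\hat\theta-\theta_0)$ converges in law to $N(0,V)$. Put

$$
f=f_{\theta_0},\qquad u=[\nabla_\theta\log f_\theta]_{\theta=\theta_0},\qquad J^\omega=\int h_\omega f^{1+a}uu^t\,d\mu,
$$

and let $\beta_1,\dots,\beta_r$ be the non-zero eigenvalues of $J^\omega V$. Proposition 5 of Avlogiaris et al. (2019) makes two assertions:

$$
nE\{W(\hat\theta)-Q(\hat\theta)\}=(a+1)E(T_n^tJ^\omega T_n)+o(1),\tag{1.2}
$$

$$
E(T_n^tJ^\omega T_n)=\sum_{i=1}^r\beta_i+o(1),\qquad r=\operatorname{rank}(VJ^\omega V).\tag{1.3}
$$

The first is stated for any consistent and asymptotically normal estimator, and the second for the BHHJ estimator. The printed versions omit the remainders, and the first equates a constant with a random variable. We have written them in the mean form that appears in Lemma 4 of that paper and that is needed to justify its criterion,

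$$
LDiv.IC=nQ(\hat\theta)+(a+1)\sum_{i=1}^r\beta_i.\tag{1.4}
$$

**The proposition cannot be proved as stated, because (1.2) is false in general, even for the BHHJ estimator.** Under the conditions of Section 2, we prove (1.3) for every asymptotically normal estimator, and we evaluate the left side of (1.2). This determines exactly when (1.2) holds, and shows that it does hold for the maximum likelihood estimator (MLE).

The bias turns out to be a covariance between the estimator and the gradient of the loss. That form is not new. The closest earlier result is the generalized information criterion of Konishi and Kitagawa (1996) for the logarithmic loss; see also Efron (2004) on covariance penalties. Commenges et al. (2012) and Dæhlen et al. (2026) allow different losses for fitting and assessment, working through leave-one-out cross-validation, and Iba and Yano (2022) give a Bayesian counterpart. We also borrow two devices. The separation of a mean-zero term from the bias appears in Konishi and Kitagawa (2008), and the linearization of a centered empirical process is standard in M-estimation (van der Vaart, 1998, Chapters 5 and 19).

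The simplification comes from subtracting before expanding. Avlogiaris et al. (2019) use four lemmas to expand $W$ and $Q$ separately, differentiating twice under the integral sign, and then invoke the distribution theory of quadratic forms. The derivation of Konishi and Kitagawa uses a second-order expansion of the estimator, and the cross-validation arguments compare it with $n$ refitted estimators. None of these steps is needed here. The integral in (1.1) cancels from $W-Q$, and what remains is a centered average whose quadratic term is negligible by the law of large numbers.

Section 2 states the regularity conditions. Section 3 contains the corrected result and its consequences, and Section 4 the counterexample. Section 5 concludes, and all proofs are given in Section 6.

## 2 Local Discrepancy and Regularity Conditions

With $q_\theta=a^{-1}h_\omega f_\theta^a$, subtraction in (1.1) gives

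$$
W(\theta)-Q(\theta)=(a+1)(P_n-P)q_\theta.\tag{2.1}
$$

Define

$$
s=\nabla_\theta q_{\theta_0}=h_\omega f^au,\qquad S_n=n(P_n-P)q_{\theta_0},\qquad Z_n=\sqrt n(P_n-P)s.
$$

We use Euclidean and operator norms, and write $E(Y;A)$ for $E(Y1_A)$. Avlogiaris et al. (2019) refer to standard regularity assumptions without listing them. We use the following.

**(C1)** There is a closed ball $U\subseteq\Theta$, with center $\theta_0$ and radius $\varepsilon>0$, on which $\theta\mapsto q_\theta(x)$ is twice continuously differentiable for $P$-almost every $x$, with $\|\nabla_\theta^2q_\theta(x)\|\le M(x)$. The quantities $PM$, $Pq_{\theta_0}^2$ and $P\|s\|^2$ are finite.

**(C2)** The sequence $\|T_n\|^2(1+P_nM)$ is uniformly integrable, and

$$
nE\big(|W(\hat\theta)-Q(\hat\theta)|;\ \hat\theta\notin U\big)\to0.
$$

Condition (C2) serves only to pass from limit laws to expectations. Some condition of this kind is unavoidable, as Remark 5 shows.

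**Remark 1.** The first half of (C2) holds if $M$ is bounded and $\|T_n\|^2$ is uniformly integrable. It also holds if $PM^2<\infty$ and $\sup_nE\|T_n\|^4<\infty$, by the Cauchy–Schwarz inequality and the uniform integrability of $P_nM^2$. The second half follows from the first when $h_\omega(x)f_\theta^a(x)$ is bounded in $(x,\theta)$, because

$$
n\Pr(\hat\theta\notin U)\le\varepsilon^{-2}E(\|T_n\|^2;\hat\theta\notin U)\to0.
$$

As usual, we say that $\hat\theta$ has *influence function* $\psi$ if

$$
T_n=\sqrt n\,P_n\psi+o_p(1),\qquad P\psi=0,\qquad P\|\psi\|^2<\infty.
$$

In that case $V=P(\psi\psi^t)$. We write $I_F=P(uu^t)$ for the Fisher information matrix.

## 3 Bias of the Local Model Selection Criterion

The argument rests on a single expansion.

**Lemma 1.** *Under* (C1), *for any estimator with $T_n=O_p(1)$,*

$$
n\{W(\hat\theta)-Q(\hat\theta)\}=(a+1)(S_n+Z_n^tT_n+R_n),\tag{3.1}
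$$

*where $ES_n=0$ and $R_n\to0$ in probability. If* (C2) *also holds, then $E|R_n|\to0$.*

The proof is in Section 6.1. The corrected form of Proposition 5 of Avlogiaris et al. (2019) follows from it.

**Proposition 1.** *Let $g=f_{\theta_0}$, let $J^\omega$ be finite, and assume* (C1) *and* (C2). *Let $\hat\theta$ be any estimator for which $T_n$ converges in law to $N(0,V)$.*

*(i) The bias satisfies*

$$
nE\{W(\hat\theta)-Q(\hat\theta)\}=(a+1)E(Z_n^tT_n)+o(1).\tag{3.2}
$$

*If $\hat\theta$ has influence function $\psi$, then $E(Z_n^tT_n)\to b$, where $b=P(s^t\psi)$.*

*(ii) Assertion* (1.3) *holds, and $\sum_i\beta_i=\operatorname{tr}(J^\omega V)$.*

*(iii) Assertion* (1.2) *holds if and only if $E(Z_n^tT_n)\to\operatorname{tr}(J^\omega V)$, and in that case $E\{LDiv.IC-nW(\hat\theta)\}\to0$. This is so whenever $\hat\theta$ has influence function $I_F^{-1}u$, as the MLE has in a regular model.*

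*Without* (C2), *the corresponding statements hold for limit laws. The form $T_n^tJ^\omega T_n$ converges in law to a variable with mean $\sum_i\beta_i$. If $\hat\theta$ has an influence function, then $n\{W(\hat\theta)-Q(\hat\theta)\}-(a+1)S_n$ converges in law to a variable with mean $(a+1)b$.*

The proof is in Section 6.2.

**Remark 2.** (The BHHJ estimator). Put

$$
\xi=\int f^{1+a}u\,d\mu,\qquad J=\int f^{1+a}uu^t\,d\mu,\qquad K=\int f^{1+2a}uu^t\,d\mu-\xi\xi^t.
$$

In a regular model the BHHJ estimator has influence function

$$
\psi=J^{-1}(f^au-\xi),\tag{3.3}
$$

so that $V=J^{-1}KJ^{-1}$ (Basu et al., 1998). Part (ii) is then the second assertion of Avlogiaris et al. (2019). By part (i), however, the asymptotically unbiased criterion is

$$
nQ(\hat\theta)+(a+1)\operatorname{tr}(J^{-1}K^\omega),\qquad
K^\omega=\int h_\omega f^{1+2a}uu^t\,d\mu-\xi\int h_\omega f^{1+a}u^t\,d\mu.\tag{3.4}
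$$

Criterion (1.4) has $\operatorname{tr}(J^\omega J^{-1}KJ^{-1})$ in place of $\operatorname{tr}(J^{-1}K^\omega)$. The two agree when $h_\omega$ is constant, but not in general.

**Remark 3.** (The gap in the original argument). In passing from (7.3) to (7.4), Avlogiaris et al. (2019) discard the linear term $(\theta_0-\hat\theta)^t\nabla_\theta Q(\hat\theta)$ because the gradient tends to zero. The gradient is generally of order $n^{-1/2}$, so the discarded term has the same order $n^{-1}$ as the bias. The step is valid if $\hat\theta$ is an interior minimizer of $Q$ itself, but the BHHJ estimator minimizes the unweighted criterion.

**Remark 4.** (Extensions). The proofs of Lemma 1 and Proposition 1(i) do not use $g=f_{\theta_0}$. They apply to a misspecified model, with $\theta_0$ the limit of $\hat\theta$. All of Proposition 1 also applies to the local Akaike criterion of Avlogiaris et al. (2019, Remark 3), since (2.1) holds there with $a=0$ and $q_\theta=h_\omega\log f_\theta$.

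In practice one estimator is used with a kernel that moves across the sample space. In the following setting, only efficient estimators make the published penalty correct at every location.

**Proposition 2.** *Let $\mu$ be Lebesgue measure on $R^d$, and let $h_\omega$ be the $N_d(\omega,\Sigma)$ density with a fixed positive definite $\Sigma$. Suppose that $g=f$ is bounded, that $Pu=0$, and that $I_F$ is finite and nonsingular. Let $\psi$ be an influence function, not depending on $\omega$, such that $P(\psi u^t)$ is the identity matrix. Then*

$$
\Delta(\omega)=b-\operatorname{tr}(J^\omega V)
$$

*vanishes for all $\omega\in R^d$ if and only if $\psi=I_F^{-1}u$ almost surely. For the BHHJ influence function* (3.3), *either $\psi=I_F^{-1}u$ almost surely or $\Delta$ takes both signs.*

The proof is in Section 6.3.

## 4 Application: the Normal Location Model

The next result refutes (1.2) in a model where all our conditions hold.

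**Proposition 3.** *Let $f_\theta$ be the $N(\theta,1)$ density, with $\Theta=[-1,1]$ and $\theta_0=0$. Let $h_\omega$ be the $N(0,\lambda^{-1})$ density, and let $\hat\theta$ be the BHHJ estimator with index $a$. For all $a,\lambda>0$, conditions* (C1) *and* (C2) *hold, $\hat\theta$ has influence function* (3.3), *and*

$$
\lim_{n\to\infty}\frac{nE\{W(\hat\theta)-Q(\hat\theta)\}}{(a+1)E(T_n^2J^\omega)}
=\left(1+\frac{a\lambda}{(1+a)(1+2a+\lambda)}\right)^{3/2}>1.\tag{4.1}
$$

*The denominator has a positive limit, so* (1.2) *fails and* (1.4) *is asymptotically biased.*

The proof is in Section 6.4. For $a=0.1$ and a kernel with standard deviation $0.1$, the ratio is about $1.14$.

**Remark 5.** In this model, replace $\hat\theta$ by $1$ on an event of probability $n^{-1/2}$. The limit law and the influence function do not change, but now $E(T_n^2J^\omega)\ge\sqrt n\,J^\omega\to\infty$. Thus (1.3), read as a statement about expectations, cannot follow from smoothness and asymptotic normality alone.

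## 5 Conclusions

Under (C1) and (C2), one linearization of $W-Q$ gives the bias of the local criterion. In a correctly specified regular model, it confirms the penalty of Avlogiaris et al. (2019) for the MLE. For the BHHJ estimator, (1.4) should be replaced by (3.4). We have not studied how often this replacement changes the selected model in finite samples.

## 6 Proofs

Sections 6.1 and 6.2 contain the complete proof of the main result. The other two subsections establish the limits of the published formula.

### 6.1. Proof of Lemma 1

*Proof.* Put $\delta=\theta-\theta_0$ and $e_\theta=q_\theta-q_{\theta_0}-\delta^ts$. By (2.1), identity (3.1) holds with

$$
R_n=\big[n(P_n-P)e_\theta\big]_{\theta=\hat\theta},
$$

and clearly $ES_n=0$. Let $H=\nabla_\theta^2q_{\theta_0}$, and let $\rho_n(x)$ be the supremum of $\|\nabla_\theta^2q_\theta(x)-H(x)\|$ over $\theta\in U$ with $\|\delta\|\le n^{-1/4}$. For such $\theta$, Taylor's formula gives

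$$
|e_\theta-\tfrac12\delta^tH\delta|\le\tfrac12\rho_n\|\delta\|^2.
$$

Since $T_n=O_p(1)$, it follows that, with probability tending to one,

$$
|R_n|\le\tfrac12\|T_n\|^2\big\{\|(P_n-P)H\|+(P_n+P)\rho_n\big\}.
$$

The first term in braces tends to zero by the law of large numbers. The second has mean $2P\rho_n$, which tends to zero by dominated convergence, because $\rho_n\to0$ almost surely and $\rho_n\le2M$. Hence $R_n\to0$ in probability.

Now assume (C2), and let $A_n=\{\hat\theta\notin U\}$. For $\theta\in U$ we have $|e_\theta|\le\frac12M\|\delta\|^2$. Outside $A_n$, therefore, $|R_n|$ is bounded by the uniformly integrable sequence $\frac12\|T_n\|^2(P_nM+PM)$, and so $E(|R_n|;A_n^c)\to0$.

On $A_n$ we have $\sqrt n\le\|T_n\|/\varepsilon$, so (3.1) gives

$$
|R_n|\le n|W(\hat\theta)-Q(\hat\theta)|+Y_n\|T_n\|,\qquad Y_n=\frac{|S_n|}{\varepsilon\sqrt n}+\|Z_n\|.
$$

Here $EY_n^2$ is bounded by (C1), and $E(\|T_n\|^2;A_n)\to0$ by uniform integrability. The Cauchy–Schwarz inequality and the second half of (C2) yield $E(|R_n|;A_n)\to0$. ∎

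### 6.2. Proof of Proposition 1

*Proof.* We first find the limit laws, without using (C2). The form $T_n^tJ^\omega T_n$ converges in law to $T^tJ^\omega T$, where $T\sim N(0,V)$. This variable has mean $\operatorname{tr}(J^\omega V)=\sum_i\beta_i$. The eigenvalues of $J^\omega V$ are those of the symmetric matrix $V^{1/2}J^\omega V^{1/2}$. That matrix has the same rank as $VJ^\omega V$, since $V$ and $V^{1/2}$ have the same range, and this identifies $r$.

If $\hat\theta$ has influence function $\psi$, the central limit theorem shows that $(Z_n,T_n)$ converges in law to a centered normal pair $(Z,T)$ with

$$
E(Z^tT)=P\{(s-Ps)^t\psi\}=b.
$$

Together with Lemma 1, this proves the statements about limit laws.

Under (C2), $\|T_n\|^2$ is uniformly integrable. So is $Z_n^tT_n$, by the Cauchy–Schwarz inequality, because $E\|Z_n\|^2$ is a finite constant. The means therefore converge to the means of the limit laws. Taking expectations in (3.1) gives (3.2), which completes (i) and (ii).

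The equivalence in (iii) and the unbiasedness follow by comparing (i) with (ii). Finally, $g=f$ gives $P(su^t)=J^\omega$. If $\psi=I_F^{-1}u$, then $V=I_F^{-1}$ and

$$
b=P(s^tI_F^{-1}u)=\operatorname{tr}(J^\omega I_F^{-1})=\operatorname{tr}(J^\omega V).\qquad∎
$$

### 6.3. Proof of Proposition 2

*Proof.* The function $v=f^{1+a}(u^t\psi-u^tVu)$ is integrable, and

$$
\Delta(\omega)=\int h_\omega v\,d\mu=(h_0*v)(\omega).
$$

If $\psi=I_F^{-1}u$ almost surely, then $v=0$ almost everywhere.

Conversely, suppose that $\Delta\equiv0$. The Fourier transform of $h_0$ has no zeros, so $v=0$ almost everywhere. Thus $u^t\psi=u^tVu$ almost surely, and taking expectations gives $k=\operatorname{tr}(I_FV)$. Consequently

$$
P\|I_F^{1/2}\psi-I_F^{-1/2}u\|^2=\operatorname{tr}(I_FV)-2k+k=0.
$$

For (3.3), the matrix $P(\psi u^t)=J^{-1}J$ is the identity, and Fubini's theorem gives

$$
\int\Delta(\omega)\,d\omega=\int v\,d\mu=\operatorname{tr}(J^{-1}K)-\operatorname{tr}(JV)=0.
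$$

Since $\Delta$ is continuous, it either vanishes identically or takes both signs. ∎

### 6.4. Proof of Proposition 3

*Proof.* The integral $\int f_\theta^{1+a}d\mu$ does not depend on $\theta$, so $\hat\theta$ maximizes $P_n\ell_\theta$, where $\ell_\theta(x)=e^{-a(x-\theta)^2/2}$. Primes denote derivatives in $\theta$, each of which is bounded in $(x,\theta)$. Since

$$
P\ell_\theta=(1+a)^{-1/2}\exp\left\{-\frac{a\theta^2}{2(1+a)}\right\},
$$

there is a $c>0$ such that $P(\ell_0-\ell_\theta)\ge c\theta^2$ on $[-1,1]$. Using $P_n\ell_{\hat\theta}\ge P_n\ell_0$, we obtain

$$
c\hat\theta^2\le(P_n-P)(\ell_{\hat\theta}-\ell_0)
\le|\hat\theta|\left\{|(P_n-P)\ell_0'|+\int_{-1}^1|(P_n-P)\ell_\theta''|\,d\theta\right\}.
$$

Centered averages of uniformly bounded independent variables have $L^4$ norm $O(n^{-1/2})$. Minkowski's inequality therefore gives $\sup_nET_n^4<\infty$. Conditions (C1) and (C2) now hold with $U=\Theta$ and a constant $M$.

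With probability tending to one, $\hat\theta$ is an interior point, and then

$$
0=P_n\ell'_{\hat\theta}=P_n\ell_0'+\hat\theta\,P_n\ell_0''+O(\hat\theta^2).
$$

As $P\ell_0''=-a(1+a)^{-3/2}$, the estimator has influence function

$$
\psi(x)=(1+a)^{3/2}xe^{-ax^2/2},
$$

which is (3.3) in this model.

Put $C=\lambda^{1/2}(2\pi)^{-(1+a)/2}$, so that $u(x)=x$ and $s(x)=Cxe^{-(a+\lambda)x^2/2}$. The identity $E(X_1^2e^{-\gamma X_1^2/2})=(1+\gamma)^{-3/2}$ gives

$$
J^\omega=\frac{C}{(1+a+\lambda)^{3/2}},\qquad
V=\frac{(1+a)^3}{(1+2a)^{3/2}},\qquad
b=\frac{C(1+a)^{3/2}}{(1+2a+\lambda)^{3/2}}.
$$

By Proposition 1, the limit in (4.1) equals

$$
\frac{b}{J^\omega V}=\left\{\frac{(1+2a)(1+a+\lambda)}{(1+a)(1+2a+\lambda)}\right\}^{3/2}.
$$

Inside the braces, the numerator exceeds the denominator by $a\lambda$. ∎
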